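# On the unstable modes of Euclidean Random Matrices at high density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resummations of the high-density expansion for Euclidean Random Matrices (ERM) predict a sharp transition from a stable (phonon) phase to an unstable (saddle) phase. Rare density fluctuations, which these resummations neglect, create unstable modes on the stable side as well. We compute the density of such modes to leading exponential order, with the exact constant. The setting is a scalar Laplacian ERM on Poisson points of density $\rho\to\infty$ in dimension $D\ge3$. The springs are smooth, radial and of finite range, and are tuned within $O(\rho^{-2/3})$ of a nondegenerate instability at a nonzero wave number. The density of unstable modes is $\exp[-(I+o(1))\rho^{1/3}]$, where $I$ is determined by a cubic equation and by the best constant in a Fourier restriction inequality for the sphere. The rate $I$ stays positive up to the transition, and there it jumps to zero. We also obtain the exact stability threshold of samples whose side lies between $\rho^2$ and $\exp O(\rho^{1/3})$.

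## I. Introduction

The entries of a Euclidean Random Matrix are fixed functions of the distances between random points $x_1,\dots,x_N$ [2,3]. The Laplacian matrices

$$
M_{ij}=\delta_{ij}\sum_k f(x_i-x_k)-f(x_i-x_j) \tag{1}
$$

describe scalar harmonic vibrations of particles joined by springs $f$. A negative eigenvalue is an unstable mode.

At density $\rho$, the averaged resolvent in a plane wave of momentum $p$ is written

$$
G(p,z)=\frac1{z-\rho\,\varepsilon(p)-\Sigma(p,z)},\qquad \varepsilon(p)=\hat f(0)-\hat f(p).
$$

Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio [1] organized the expansion of the self-energy $\Sigma$ in powers of $1/\rho$ and analyzed it at small momenta; see also [4,5]. Its planar, or *cactus*, resummation predicts a sharp phonon–saddle transition [6], which was proposed as the origin of the boson peak of glasses [7].

Parisi pointed out that localized modes blur this transition [8]. If the positions are independent, every local arrangement occurs somewhere, so an infinite sample with some negative springs is never stable. Two questions therefore decide what the phonon phase means. How many unstable modes does it contain, and how large must a sample be to contain one? Finite orders of the expansion do not see these modes. An instanton in the clean medium does not suffice either, because near the transition the typical disorder shifts the spectrum by as much as the rare fluctuation does.

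We answer both questions for $D\ge3$, as $\rho\to\infty$, in the critical window of an instability at a wave number $p_0>0$. Let $\mathcal N(\lambda)$ be the number of eigenvalues below $\lambda$ per unit volume. For $\lambda\le0$ in this window and below the cactus band edge, we prove

$$
\log\mathcal N(\lambda)=\frac{1+o(1)}{\lambda_U\,G_{\rm c}(p_0,\lambda)} . \tag{2}
$$

Here $G_{\rm c}<0$ is the leading-order cactus propagator, and $\lambda_U$ is independent of $\rho$ and given by a sharp Fourier restriction constant. Since $G_{\rm c}$ is finite at the band edge, the exponent is discontinuous there.

Instantons for ERM were discussed formally in [9]. Self-consistent one-loop theory near a sphere of soft modes goes back to Brazovskii [10]. The closest earlier work is that of Galstyan and Raikh [11]. For two-dimensional electrons whose band minimum is a circle, they argued that crossing diagrams are small and estimated the tail by an instanton. Short-scale instantons also appear in Suslov's treatment of high-dimensional band edges [12], and our cubic equation occurs for many-channel wires [13]. Rigorous bounds on weak-disorder tails at isolated band minima are given in [14]. A rate function that is an inverse power of a Stieltjes transform, and jumps at the edge, was found by Augeri for Wigner matrices without Gaussian tails [15].

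Our proof uses the theory of intrinsic freeness [16–18] to locate the spectral edge in the presence of one prescribed defect. Restriction estimates then show that few defects need to be considered. A concentration inequality with the optimal Gaussian constant gives the exact rate.

Section II defines the model and recalls the formal computation. Section III states the results. Section IV reduces the matrix to its soft modes, Section V treats a prescribed defect, and Section VI estimates the rare fluctuations. The restriction inequalities are proved in the Appendix.

## II. A case study: a sphere of soft modes

Fix $D\ge3$. The $x_i$ form a Poisson process of intensity $\rho$ on the torus $\mathbb T$ of side $L\ge\rho$ and volume $V=L^D$. Let $f_*$ and $f_1$ be real, smooth, radial functions supported in $|x|\le r_0$. Let $\varepsilon_*$ and $\varepsilon_1$ be their dispersion relations, with $\hat f(k)=\int e^{-ik\cdot x}f\,dx$. We assume throughout:

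**(R)** $\hat f_*(0)>0$ and $\varepsilon_*''(0)>0$. For some $p_0>0$,
$$\varepsilon_*(p_0)=0,\qquad \alpha:=\tfrac12\varepsilon_*''(p_0)>0,\qquad \varepsilon_1(p_0)=1,$$
and $\varepsilon_*(k)>0$ whenever $|k|\notin\{0,p_0\}$.

Thus the speed of sound is positive, and a minimum of the dispersion relation touches zero on the sphere $\mathbb S=\{|k|=p_0\}$. This is a condition of codimension one. To construct examples, prescribe a smooth dispersion relation of this shape that is constant at large $k$. Truncate the corresponding springs far from the origin, and add a small multiple of $f_1$ to bring the minimum back to zero.

Let $dS$ be surface measure on $\mathbb S$. For any $p\in\mathbb S$ put

$$
\gamma=\int_{\mathbb S}\varepsilon_*(p-q)^2\frac{dS(q)}{(2\pi)^D},\qquad
E=\Big(\frac{\pi\gamma}{2\rho\sqrt\alpha}\Big)^{2/3}. \tag{3}
$$

We study the matrix (1) with

$$
f=f_*+\tau E f_1,\qquad \lambda=\rho E\zeta,\qquad y=\tau-\zeta,
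$$

where $\tau$ and $\zeta$ are fixed and $\rho\to\infty$.

The following formal computation explains the scale $E$. It is not used in the proofs. On $\mathbb S$ the vertex of [1] reduces to $\rho\varepsilon_*(p-q)$. Insert

$$
G_{\rm c}(q,\lambda)=-\frac1{\rho\,[\alpha(|q|-p_0)^2+Y^2E]}
$$

in the one-loop self-energy. This gives $\Sigma=-2\rho E/Y$, and self-consistency requires

$$
Y^2+\frac2Y=y. \tag{4}
$$

A positive solution exists exactly when $y\ge3$. We denote by $Y=Y(y)$ the solution with $Y\ge1$. The cactus approximation thus predicts that there are no unstable modes for $\tau>3$.

## III. The main result

We identify a function of $k$ with the corresponding Fourier multiplier, and write

$$
n_\psi=\varepsilon_*\big(|\psi|^2\big)=\hat f_*(0)|\psi|^2-f_**|\psi|^2 .
$$

For $g\in L^2(\mathbb S)$ let $\mathcal Eg(x)=(2\pi)^{-D/2}\int_{\mathbb S} e^{ik\cdot x}g\,dS$. Define

$$
\Lambda=\sup_{\|g\|=1}\|n_{\mathcal Eg}\|_{L^2(\mathbb R^D)},\qquad
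\lambda_U=\frac{2\pi^2\Lambda^2}{\alpha},\qquad
\Theta=\frac{\rho E}{\lambda_U}. \tag{5}
$$

The Stein–Tomas theorem [20] gives $\|\mathcal Eg\|_4\le C\|g\|_2$ for $D\ge3$, so $0<\Lambda<\infty$. The scale $\Theta$ is a constant multiple of $\rho^{1/3}$.

Let $\mathcal N_L(\lambda)$ count the eigenvalues of $M$ strictly below $\lambda$. Cutting the springs that cross the faces of a partition into cubes is a perturbation of rank at most the number of particles within $r_0$ of those faces. Hence $\mathcal N(\lambda)=\lim_{L\to\infty}\mathbb E\mathcal N_L(\lambda)/V$ exists, and

$$
|\mathbb E\mathcal N_L(\lambda)/V-\mathcal N(\lambda)|\le C\rho/L. \tag{6}
$$

**Theorem 1.** *Let $D\ge3$ and assume* (R). *Fix $\tau\in\mathbb R$ and $\zeta\le0$, and put $y=\tau-\zeta$. Then*

$$
\lim_{\rho\to\infty}\frac{-\log\mathcal N(\rho E\zeta)}{\Theta}=
\begin{cases}Y(y)^2,& y>3,\\ 0,& y<3.\end{cases}
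$$

The first line is Eq. (2). At $\zeta=0$ the theorem counts all unstable modes. The limit tends to $1$ as $\tau\downarrow3$, and it is $0$ for $\tau<3$. For large $y$ one has $Y^2\simeq y$, so the tail is exponential in $\lambda$, of Urbach type, with decay scale $\lambda_U$.

**Theorem 2.** *Let $D\ge3$, assume* (R), *and fix $\tau$. Let $\rho\to\infty$ with $L\ge\rho^2$ and $(\log V)/\Theta\to\kappa\in[0,\infty)$. Put*

$$
\tau_c(\kappa)=\begin{cases}3,&\kappa\le1,\\ \kappa+2/\sqrt\kappa,&\kappa\ge1.\end{cases}
$$

*Then $\lambda_{\min}(M)/(\rho E)\to\min\{0,\tau-\tau_c(\kappa)\}$ in probability. If $\tau>\tau_c(\kappa)$, then $M$ is positive semidefinite with probability tending to one.*

The cactus threshold is therefore correct up to volumes $e^{(1+o(1))\Theta}$ and incorrect beyond them.

In $D=3$, the convolution of $dS$ with itself is $2\pi p_0^2/|k|$ for $|k|<2p_0$. A constant $g$ and the Cauchy–Schwarz inequality then give, respectively,

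$$
\frac1{4\alpha}\int_0^{2p_0}\varepsilon_*(k)^2dk\ \le\ \lambda_U\ \le\ \frac{p_0^2}{2\alpha}\max_{k\le2p_0}\frac{\varepsilon_*(k)^2}{k}.
$$

Both theorems follow from two estimates, in which $\theta>0$ is arbitrary and $\rho$ is large.

**Proposition 3.** *If $\zeta\le0$, $y>3$ and $\log L=O(\rho^{1/3})$, then $\mathbb E\mathcal N_L(\rho E\zeta)\le Ve^{-(Y^2-\theta)\Theta}$.*

**Proposition 4.** *Consider the probability that a given cube of side $\rho/2$ supports a vector $u$ with $\langle u,Mu\rangle<\rho E\zeta\langle u,u\rangle$. It is bounded away from zero if $y<3$. It is at least $e^{-(Y^2+\theta)\Theta}$ if $y>3$.*

*Proof of the theorems.* The torus contains $\lfloor L/\rho\rfloor^D$ such cubes at mutual distance at least $\rho/2$. The corresponding events are independent, and $M$ does not couple the corresponding vectors. So $\mathcal N_L$ is at least the number of events that occur. This gives the lower bounds on $\mathcal N$.

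The upper bound for $y<3$ is $\mathcal N\le\rho$. For $y>3$ it follows from Proposition 3 and (6) with $L=e^{2Y^2\Theta}$.

For Theorem 2, suppose $y<\tau_c(\kappa)$ and $y\neq3$. Then $y<3$ or $Y^2<\kappa$, so one of the events occurs with probability tending to one. If $y>\tau_c(\kappa)$ and $\zeta\le0$, then $Y^2>\kappa$ and $\mathbb E\mathcal N_L\to0$. Finally $\lambda_{\min}\le0$, because constant vectors lie in the kernel. ∎

By monotonicity in $\zeta$ we may assume $y>0$ from now on. We write $\delta=\rho^{-1/3}$, so that $E\asymp\delta^2$. Constants may depend on parameters already fixed, but never on $\rho$ or $L$. All $o(1)$ terms are uniform in $L\ge\rho$.

## IV. The reduction to the soft modes

### A. Density fluctuations

Let $\nu=\rho^{-1}\sum_i\delta_{x_i}$ and $\xi=\nu-dx$. On $L^2(\nu)$, the quadratic form of $M/\rho$ is

$$
Q(u)=\frac12\iint f(x-x')|u(x)-u(x')|^2\,\nu(dx)\nu(dx').
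$$

Call a function *soft* if its frequencies satisfy $||k|-p_0|\le p_0/2$. In that region $\varepsilon_*\asymp(|k|-p_0)^2$. Put

$$
\|\phi\|_{(y)}^2=\langle\phi,(\varepsilon_*+yE)\phi\rangle_{L^2(dx)} .
$$

Fix a cubic lattice $\mathbb X\subset\mathbb T$ with spacing between $c_0/2$ and $c_0=\min\{1,1/(2p_0)\}$. For $x\in\mathbb X$, let $B_x$ be the ball of radius $2r_0+2D$ about $x$, and set

$$
\eta_x=\sup\Big\{\Big|\int\psi\,d\xi\Big|:\ \psi\in C_c^\infty(B_x),\ \|\psi\|_{C^{D+2}}\le1\Big\}.
$$

For $1\le t\le\rho$,

$$
\mathbb P\big(\eta_x>C\sqrt{t/\rho}\big)\le Ce^{-t}. \tag{7}
$$

To see this, expand $\psi$ in a Fourier series on a cube containing $B_x$. The coefficient of index $j$ is $O((1+|j|)^{-D-2})$. By Bernstein's inequality, the $\xi$-integral of the corresponding exponential is at most $C(1+|j|)\sqrt{t/\rho}$, except with probability $4e^{-t(1+|j|)}$. Summing over $j$ gives (7).

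Call $x$ *exceptional* if $\eta_x^2>\rho^{-3/4}$. Let $\mathcal G$ be the event that $\eta_x^2\le\rho^{-3/5}$ for all $x$, and that no ball of radius $1/\delta$ contains more than $\rho^{1/5}$ exceptional sites. Variables $\eta_x$ with disjoint balls are independent, so

$$
\mathbb P(\mathcal G^c)\le CV\Big[e^{-c\rho^{2/5}}+\big(C\delta^{-D}e^{-c\rho^{1/4}}\big)^{c\rho^{1/5}}\Big]\le Ve^{-c'\rho^{2/5}}. \tag{8}
$$

On $\mathcal G$, every unit ball has $\nu$-mass at most $C$.

Write $[\phi]_x=\|\phi\|_{H^{3D+6}(B_x)}$. This norm controls $\|\phi\|_{C^{2D+5}(B_x)}$. If the frequencies of $\phi$ lie in a fixed ball, then $\sum_x[\phi]_x^2\le C\|\phi\|_2^2$. On $\mathcal G$, every soft $\phi$ satisfies

$$
\sum_x\eta_x^2[\phi]_x^2\le C\rho^{-1/15}\|\phi\|_{(y)}^2. \tag{9}
$$

Indeed, the ordinary sites contribute at most $C\rho^{-3/4}\|\phi\|_2^2\le C\rho^{-1/12}\|\phi\|_{(y)}^2$. For the others, multiply $(\varepsilon_*+yE)^{-1}$ by a smooth annular cutoff equal to one on the soft frequencies. Integration by parts bounds the kernel of this multiplier by $C\delta^{-1}(1+\delta|x|)^{-D-1}$. If $\Omega$ is the union of the exceptional balls, Schur's test gives

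$$
\int_\Omega|\phi|^2\le C\delta^{-1}\rho^{1/5}\|\phi\|_{(y)}^2 .
$$

The same bound holds for the derivatives of $\phi$, which are also soft. Multiplying by $\rho^{-3/5}$ proves (9).

### B. The effective operator

**Lemma 5.** *On $\mathcal G$, for large $\rho$, the following hold.*

(a) *For soft $\phi$,*
$$Q(\phi)-E\zeta\|\phi\|_\nu^2=(1+o(1))\|\phi\|_{(y)}^2-\int n_\phi\,d\xi .$$

(b) *If $\zeta\le0$, there is a linear map $u\mapsto\phi$, from $L^2(\nu)$ to functions with frequencies in $||k|-p_0|\le p_0/4$, such that*
$$Q(u)-E\zeta\|u\|_\nu^2\ge(1-o(1))\|\phi\|_{(y)}^2-\int n_\phi\,d\xi .$$

*Proof.* Insert $\nu=dx+\xi$ in $Q$. For smooth $\Phi$ this gives

$$
Q(\Phi)=\langle\Phi,\varepsilon\Phi\rangle+W(\Phi,\Phi)+O\Big(\sum_x\eta_x^2[\nabla\Phi]_x^2\Big), \tag{10}
$$

$$
W(\phi,\psi)=\int\xi(dx)\int dx'\,f(x-x')\,\overline{(\phi(x)-\phi(x'))}\,(\psi(x)-\psi(x')).
$$

The remainder is estimated with a partition of unity, using the definition of $\eta_x$ in each variable. In the same way,

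$$
|W(\phi,\psi)|\le C\sum_x\eta_x[\nabla\phi]_x[\nabla\psi]_x. \tag{11}
$$

Only gradients appear. This is the vanishing of the vertices at zero momentum that is exploited in [1].

(a) We have $W(\phi,\phi)=\int[2\operatorname{Re}\bar\phi\,\varepsilon\phi-\varepsilon(|\phi|^2)]\,d\xi$. The first term is $o(1)\|\phi\|_{(y)}^2$, by (9) and $\|\varepsilon\phi\|_2\le C\|\phi\|_{(y)}$. Replacing $\varepsilon$ by $\varepsilon_*$ in the second term costs $o(E)\|\phi\|_2^2$. Moreover $\|\phi\|_\nu^2=(1+o(1))\|\phi\|_2^2$, and $E|\varepsilon_1-1|\le C\delta(\varepsilon_*+yE)$ on soft frequencies. Now use (9) and (10).

(b) Let $\mathcal B$ be the space of functions with frequencies $|k|\le K$, where $K$ is a large constant. On $\mathcal B$ the norms of $L^2(\nu)$ and $L^2(dx)$ have ratio $1+o(1)$. Write $u=\Phi+u'$, with $\Phi\in\mathcal B$ and $u'\perp\mathcal B$ in $L^2(\nu)$.

The measure $u'\nu$ has no frequencies in $|k|\le K$. The kernel of $(1-\Delta)^{-D}$ is bounded and decays exponentially, so Schur's test gives

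$$
\Big|\iint \overline{u'(x)}f(x-x')u'(x')\,d\nu\,d\nu\Big|\le C\sup_{|k|>K}(1+k^2)^D|\hat f(k)|\ \|u'\|_\nu^2,
$$

with $C$ independent of $K$. Since $f*\nu=\hat f_*(0)+o(1)$, we can fix $K$ so that $Q(u')\ge\frac12\hat f_*(0)\|u'\|_\nu^2$.

Next,

$$
(M\Phi)(x)/\rho=\varepsilon\Phi(x)+\int f(x-x')(\Phi(x)-\Phi(x'))\,\xi(dx').
$$

The first term is orthogonal to $u'$. The squared $L^2(\nu)$ norm of the second is at most $C\sum_x\eta_x^2[\nabla\Phi]_x^2$. Hence

$$
Q(u)\ge\langle\Phi,\varepsilon\Phi\rangle+W(\Phi,\Phi)-C\sum_x\eta_x^2[\nabla\Phi]_x^2 .
$$

Split $\Phi=\phi+\psi$, where $\phi$ contains the frequencies with $||k|-p_0|\le p_0/4$. By (R), $\langle\psi,\varepsilon\psi\rangle\ge c\|\nabla\psi\|_2^2$. By (9) and (11), all other terms containing $\psi$ are $o(1)(\|\phi\|_{(y)}^2+\|\nabla\psi\|_2^2)$. Finally, $-\zeta\|u\|_\nu^2\ge-\zeta(1-o(1))\|\phi\|_2^2$. The terms in $\phi$ are treated as in (a). ∎

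Fix a smooth radial $\chi$ with $0\le\chi\le1$, equal to one for $||k|-p_0|\le p_0/4$ and to zero for $||k|-p_0|\ge p_0/3$. Put

$$
w=\chi\,(\varepsilon_*+yE)^{-1/2}.
$$

Let $\mathcal H$ be the span of the plane waves in the Brillouin zone of $\mathbb X$, which contains $|k|\le3p_0$. Define a Hermitian matrix $T$ on $\mathcal H$ by $\langle a,Ta\rangle=\int n_{wa}\,d\xi$. Since $\varepsilon_*(0)=0$, its entries are

$$
T_{pq}=\frac1{\rho V}\sum_{i=1}^N e^{-i(p-q)\cdot x_i}\,t(p,q),\qquad t(p,q)=w(p)\,\varepsilon_*(p-q)\,w(q). \tag{12}
$$

For a real $h\in L^2(\mathbb T)$, define $A_h$ by $\langle a,A_ha\rangle=\int n_{wa}h\,dx$. It is the change in $T$ produced by a density profile $h$.

By Lemma 5(b), on $\mathcal G$ and for $\zeta\le0$,

$$
\mathcal N_L(\rho E\zeta)\le\#\{\text{eigenvalues of }T\text{ above }1-o(1)\}. \tag{13}
$$

### C. Restriction estimates

For small $\vartheta>0$, choose finitely many smooth functions $\pi_j\ge0$ of the direction $k/|k|$ with $\sum_j\pi_j^2=1$. We require their supports to have angular diameter at most $\vartheta$, and the family to be invariant under $k\mapsto-k$. For $b>0$ put

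$$
I_b=\int_{\mathbb R}\frac{ds}{\alpha s^2+b^2E}=\frac{\pi}{b\sqrt{\alpha E}}.
$$

The following deterministic lemma is proved in the Appendix.

**Lemma 6.** *Let $\psi$ be soft on $\mathbb R^D$, or of the form $wa$ on $\mathbb T$, with $\|\psi\|_{(y)}\le1$.*

(a) *$\|\psi\|_4^2+\|\psi\|_\infty^2\le C/\delta$.*

(b) *Fix $\vartheta,\theta>0$. For real $\psi$ and large $\rho$,*
$$
n_\psi=\varepsilon_*(2p_0)\sum_j(\pi_j\psi)^2+n'+n'',\qquad \|n'\|_{7/4}\le \frac C\delta,\quad\|n''\|_2\le\frac\theta\delta .
$$
*Here $n'$ is a fixed finite linear combination of products $(\varpi_i\psi)(\varpi_l\psi)$, with fixed multipliers $\varpi_i\in C_c^\infty$.*

(c) *For fixed $b>0$, uniformly in $\psi$,*
$$\|n_\psi\|_2\le(\Lambda+o(1))\,I_b\,\|\psi\|_{(b^2)}^2 .$$

## V. A free probability approach

### A. Sharp matrix concentration

Let $X$ be a sum of independent, centered, Hermitian $d\times d$ matrices, each of norm at most $R$. Define

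$$
\mathcal C(Z)=\mathbb E[XZX],\qquad\sigma^2=\|\mathcal C(1)\|,\qquad v^2=\sup_{\|B\|_{\rm HS}\le1}\mathbb E|\operatorname{Tr}BX|^2 .
$$

For a deterministic Hermitian $A$, put

$$
\lambda_{\rm free}(A)=\inf_{Z>0}\lambda_{\max}\big(Z^{-1}+A+\mathcal C(Z)\big). \tag{14}
$$

By Lehner's formula [19], this is the upper spectral edge of the associated free model. There is a universal $C$ such that, with probability at least $1-2de^{-s}$,

$$
|\lambda_{\max}(A+X)-\lambda_{\rm free}(A)|\le C\big[(v\sigma)^{1/2}(\log d)^{3/4}+vs^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big]. \tag{15}
$$

This combines edge universality [17, Sec. 2.2] with the two-sided Gaussian bound [18, Theorem 2.2]. For centered Gaussian $X$ we also use [16, Theorem 1.2]:

$$
\mathbb E\|X\|\le2\sigma+C(v\sigma)^{1/2}(\log d)^{3/4}. \tag{16}
$$

Compression by an orthogonal projection $P$ does not increase $\sigma$, $v$ or $R$. It does not increase (14) either, because $P(PZ^{-1}P)^{-1}P\le Z$.

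For Hermitian $B$ we have

$$
\|\mathcal C(B)\|\le\sigma v\,\|B\|_{\rm HS}. \tag{17}
$$

Indeed, for a unit vector $a$, $\langle a,\mathcal C(B)a\rangle=\operatorname{Tr}B\Gamma$ with $\Gamma=\mathbb E[Xa(Xa)^*]\ge0$. Here $\operatorname{Tr}\Gamma\le\sigma^2$ and $\|\Gamma\|\le v^2$, so $\|\Gamma\|_{\rm HS}\le\sigma v$.

We apply these facts to $X=T$, conditionally on $N$. We assume $|N/(\rho V)-1|\le\delta$, which fails with probability at most $e^{-\rho}$. By (12), $T$ is then a sum of $N$ independent centered matrices.

Because $1/L\ll\delta$, sums over wave vectors can be compared with integrals. We obtain

$$
\frac1V\sum_pw(p)^2\le\frac C\delta,\qquad\frac1V\sum_pw(p)^2w(p-k)^2\le\frac C{\delta^2|k|}. \tag{18}
$$

For the second bound, fix $|p|$ and average over directions. For $D\ge3$ the cosine of the angle between $p$ and $k$ has a bounded density. Hence $|p-k|$ has density at most $C/|k|$ on the support of $w$. Each of the two radial integrals then gives $C/\delta$.

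Entries of $T$ with different values of $p-q$ are uncorrelated. Therefore $v^2\le C(\rho V)^{-1}\max_k\sum_pt(p,p-k)^2$. Use $\varepsilon_*(k)\le Ck^2$, and bound each summand of $T$ by its Hilbert–Schmidt norm. Then (18) gives

$$
\sigma\le C,\qquad v^2\le C\delta,\qquad R\le C\delta^2,\qquad\|A_h\|_{\rm HS}\le C\|h\|_2/\delta. \tag{19}
$$

Take $s$ in (15) to be a small multiple of $1/\delta$. We conclude:

**(F)** For each $\theta>0$ there is $c_\theta>0$ with the following property. For any deterministic $A$ and any projection $P$ of rank polynomial in $\rho$, the top eigenvalue of the compression of $A+T$ is within $\theta$ of its free value, except with probability $e^{-c_\theta/\delta}$, once $\rho$ is large.

### B. The edge in the presence of a defect

Put $F=Ew^2$, so that $0\le F\le1/y$ and $\|F\|\to1/y$. For $b>0$ put

$$
Z_b=\big(1-(y-b^2)F\big)^{-1}.
$$

This multiplier and its inverse are bounded. In operator norm,

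$$
\mathcal C(Z_b)=\frac2bF+o(1). \tag{20}
$$

Indeed, $\mathcal C(Z_b)$ is the multiplier

$$
w(p)^2\cdot\frac{N}{(\rho V)^2}\sum_q\varepsilon_*(p-q)^2\,w(q)^2Z_b(q),
$$

and $w^2Z_b=(\varepsilon_*+b^2E)^{-1}$ where $\chi=1$. The second factor is always $O(E)$. For $||p|-p_0|\le\delta^{1/2}$ it equals $(\gamma+o(1))I_b/\rho$, which is $(2/b+o(1))E$ by (3). For all other $p$, $F(p)=O(\delta)$. This proves (20).

The next lemma reads off from (14) when a defect produces an outlier. Lehner's formula is used for a similar purpose in [18].

**Lemma 7.** *Let $\|A\|_{\rm HS}\le C$.*

(a) *Let $0<b<\sqrt y$ and $\mu_b^2=2/[b(y-b^2)]$. If $A\le(1-\theta)\mu_bZ_b^{-1}$ for a fixed $\theta>0$, then $\lambda_{\rm free}(A)\le\mu_b+o(1)$.*

(b) *If $\lambda_{\rm free}(A)\le1+o(1)$ along a sequence $\rho\to\infty$, then $y\ge3$, and $A\le Z_Y^{-1}+o(1)$ along that sequence.*

*Proof.* (a) Take $Z=(\mu_bZ_b^{-1}-A)^{-1}$. It is positive and bounded, and $Z-Z_b/\mu_b$ has bounded Hilbert–Schmidt norm. By (17), (19) and (20),

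$$
Z^{-1}+A+\mathcal C(Z)=\mu_bZ_b^{-1}+\frac2{b\mu_b}F+o(1)=\mu_b+o(1).
$$

(b) Choose $Z>0$ with

$$
Z^{-1}\le1-A-\mathcal C(Z)+o(1). \tag{21}
$$

Let $\beta_*$ be the largest $\beta\ge0$ for which $\mathcal C(Z)\ge\beta F-o(1)$. It is finite by (21).

Take $0\le\beta\le\beta_*$ with $\beta<y$, and put $b^2=y-\beta$. Then (21) gives $Z\ge(Z_b^{-1}+|A|)^{-1}-o(1)$. The matrix $(Z_b^{-1}+|A|)^{-1}$ differs from $Z_b$ by a matrix of bounded Hilbert–Schmidt norm. Since $\mathcal C$ preserves order, (17) and (20) imply

$$
\beta_*\ge2/\sqrt{y-\beta}.
$$

It follows that $\beta_*<y$, and that $b=\sqrt{y-\beta_*}$ satisfies $b^2+2/b\le y$. Hence $y\ge3$ and $b\le Y$, so $\beta_*\ge y-Y^2$. Substituting in (21) gives $0<Z^{-1}\le Z_Y^{-1}-A+o(1)$. ∎

For $y>3$, define the critical size of a defect by

$$
h_*=\frac1{\Lambda I_Y}\asymp\delta,\qquad\text{so that}\qquad\frac{\rho h_*^2}2=Y^2\Theta. \tag{22}
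$$

Fix $0<\theta_0<1$ and put $h_0=(1-\theta_0)h_*$. There is a constant $\mu<1$ such that

$$
\|h\|_2\le h_0\quad\Longrightarrow\quad\lambda_{\rm free}(A_h)\le\mu+o(1). \tag{23}
$$

To prove this, take $1<b<Y$. Then $\mu_b<1$, and $\mu_b\to1$ as $b\uparrow Y$. We have $\|wa\|_{(b^2)}^2\le\langle a,Z_b^{-1}a\rangle$, so Lemma 6(c) gives

$$
A_h\le(1-\theta_0+o(1))\,(Y/b)\,Z_b^{-1}.
$$

For $b$ close to $Y$, Lemma 7(a) applies and gives (23) with $\mu=\mu_b$.

## VI. The rare fluctuations

### A. Localization in boxes

The discrete Fourier transform gives $\mathcal H$ an orthonormal basis $(e_x)_{x\in\mathbb X}$. The functions $we_x$ are real, and for every $m$

$$
|we_x(x')|\le C_m\rho^C(1+\delta|x-x'|)^{-m}. \tag{24}
$$

In this basis $T_{xx'}=\int\varepsilon_*\big((we_x)(we_{x'})\big)\,d\nu$. Thus $T$ is real symmetric, and on $\mathcal G$ we have $\sum_{x'}|x-x'||T_{xx'}|\le\rho^{C_1}$.

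Let $B$ range over the lattice boxes with $\ell=\lceil\rho^{C_1+1}\rceil$ sites per side, and let $P_B$ be the corresponding projections. The entries of $\ell^{-D}\sum_BP_BTP_B$ are $T_{xx'}(1+O(|x-x'|/\ell))$. By Schur's test,

$$
\Big\|T-\ell^{-D}\sum_BP_BTP_B\Big\|=o(1),\qquad\text{while}\quad\ell^{-D}\sum_BP_B=1 .
$$

If $\mathbb X$ has fewer than $\ell$ sites per side, we simply use the single box $B=\mathbb X$.

Call $B$ *bad* if $\lambda_{\max}(P_BTP_B)>1-\theta$. On vectors that vanish on all bad boxes, $T\le1-\theta+o(1)$. So (13) implies, on $\mathcal G$,

$$
\mathcal N_L(\rho E\zeta)\le\ell^D\,\#\{\text{bad boxes}\}. \tag{25}
$$

### B. Counting the defects

Fix a box $B$ and let

$$
\mathcal K=\{n_{wa}:\ a\text{ a real unit vector supported in }B\}.
$$

The top eigenvalue of the compression of $T$ to $B$ is $\sup_{n\in\mathcal K}\int n\,d\xi$.

**Lemma 8.** *For all $\theta',c'>0$ and large $\rho$, the set $\mathcal K$ can be covered by $e^{c'/\delta}$ balls of $L^2(\mathbb T)$ of radius $3\theta'/\delta$.*

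*Proof.* We use the decomposition of Lemma 6(b), with $\|n''\|_2\le\theta'/\delta$, and cover its first two terms separately.

Let $n^0$ be the first term. It is a real function. Its integral against $\rho^{-1/2}$ times a white noise equals $\langle a,T'a\rangle$, where $T'$ is a Gaussian matrix. The covariance of $T'$ has the same form as that of $T$, with $\varepsilon_*(p-q)$ replaced by $\varepsilon_*(2p_0)\sum_j\pi_j(-p)\pi_j(q)$.

This symbol is at most $\varepsilon_*(2p_0)$. It vanishes unless the directions of $-p$ and $q$ are within $\vartheta$, and in that case $|p-q|\ge p_0$. As in (19), for large $\rho$ the matrix $T'$ has $\sigma^2\le C\vartheta^{D-1}$ and $v^2\le C\delta$. By (16), $\mathbb E\|P_BT'P_B\|\le C\vartheta$, with $C$ independent of $\vartheta$.

Suppose that $J$ of the functions $n^0$ have mutual distances at least $\theta'/\delta$. Sudakov's minoration [23] gives

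$$
\rho^{-1/2}(\theta'/\delta)\sqrt{\log J}\le C\vartheta,\qquad\text{that is,}\qquad\log J\le\frac{C\vartheta^2}{\theta'^2\delta}.
$$

Fix $\vartheta$ so small that the last bound is at most $c'/(2\delta)$.

The function $\delta n'$ has frequencies in $|k|\le3p_0$. Its $L^2$ norm is therefore a constant multiple of the $\ell^2$ norm of its values on $\mathbb X$. By Lemma 6(b) and the sampling inequality for band-limited functions, these values are bounded in $\ell^{7/4}$. Keeping only the $m$ largest leaves an $\ell^2$ error $O(m^{-1/14})$.

The bound (24) also holds for $\varpi_iwe_x$. So values farther than a fixed power of $\rho$ from $B$ are negligible. Take $m$ large and fixed, and round the retained values. This covers the functions $n'$ by polynomially many balls of radius $\theta'/\delta$. Combining the two covers proves the lemma. ∎

### C. Proof of Proposition 3

Take $h_0$ and $\mu$ from (23), and set $\theta=(1-\mu)/6$. We condition on $N$ as in Section V.

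Apply Lemma 8 with $c'=c_\theta/2$ and with radius at most $\theta/(2h_0)$. We may take the centers $n_i$ real. Put $h_i=h_0n_i/\|n_i\|_2$, or $h_i=0$ if $n_i=0$. By (F), (23) and a union bound, with probability tending to one,

$$
\lambda_{\max}\big(P_B(T+A_{h_i})P_B\big)\le\mu+2\theta\qquad\text{for all }i.
$$

Every $n\in\mathcal K$ satisfies $\int nh_i\ge h_0\|n\|_2-\theta$ for some $i$. So, with probability tending to one,

$$
\int n\,d\xi+h_0\|n\|_2\le\mu+3\theta\qquad\text{for all }n\in\mathcal K. \tag{26}
$$

In words, a mode that is very sensitive to the density gains correspondingly little from the typical disorder. We now sort the modes by this sensitivity. Put

$$
X_j=\sup\Big\{\int n\,d\xi:\ n\in\mathcal K,\ j\theta\le h_0\|n\|_2<(j+1)\theta\Big\}.
$$

By Lemma 6(a), only boundedly many of these classes are nonempty. By (26), a median of $X_j$ is at most $\mu+(3-j)\theta$.

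We use Bousquet's inequality and the accompanying variance bound [23, Theorems 12.5 and 11.10]. Let $X=\sup_g\sum_ig(x_i)$, where the $x_i$ are independent and identically distributed, $\mathbb Eg=0$, $|g|\le\beta$ and $N\mathbb Eg^2\le\varsigma^2$. Then

$$
\operatorname{Var}X\le\varsigma^2+2\beta\,\mathbb EX,\qquad
\mathbb P\Big(X\ge\mathbb EX+\sqrt{2s(\varsigma^2+2\beta\,\mathbb EX)}+\frac{\beta s}3\Big)\le e^{-s}.
$$

For $X_j$ take $g=n/\rho$, which is centered because $\int n\,dx=0$. We may use

$$
\beta=C\delta^2,\qquad\varsigma^2=(1+\delta)\frac{(j+1)^2\theta^2}{\rho h_0^2}=O(\delta).
$$

The variance bound and the bound on the median give $\mathbb EX_j\le\mu+(3-j)\theta+o(1)$. With $s=\rho h_0^2/2$, the deviation in Bousquet's inequality is $(j+1)\theta+o(1)$. The terms in $j$ cancel, and

$$
\mathbb P(X_j>\mu+5\theta)\le e^{-\rho h_0^2/2}.
$$

Since $\mu+5\theta=1-\theta$, Eq. (22) shows that a box is bad with probability at most $Ce^{-(1-\theta_0)^2Y^2\Theta}$.

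Insert this in (25). The events that $\mathcal G$ fails or that $N$ is atypical are handled with $\mathcal N_L\le N$, the Cauchy–Schwarz inequality and (8). Because $\log V=O(\rho^{1/3})$, they contribute at most $Ve^{-c\rho^{2/5}}$. Thus

$$
\mathbb E\mathcal N_L(\rho E\zeta)\le\rho^CVe^{-(1-\theta_0)^2Y^2\Theta}.
$$

As $\theta_0$ is arbitrary, the proposition follows. ∎

### D. Proof of Proposition 4

The event in question depends only on the particles within $r_0$ of the cube, so we may take $L=\rho$. Then $\mathcal H$ has polynomial dimension, and (F) applies with $P=1$. We first bound from below the probability that $\lambda_{\max}(T)\ge1+c$, for some fixed $c>0$.

If $y<3$, Lemma 7(b) gives $\liminf\lambda_{\rm free}(0)>1$. By (F), that probability tends to one.

Let $y>3$ and let $\theta$ be small. Choose a smooth $g$ with $\|g\|=1$, and a real $\bar h\in C_c^\infty$ with $\|\bar h\|_2=1$, such that $\int\bar h\,n_{\mathcal Eg}\ge(1-\theta)\Lambda$. Put $h=(1+3\theta)h_*\bar h$.

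Let $\psi$ be the periodization of the function $\psi^g$ of Eq. (A2), with $b=Y$. It converges locally uniformly to $\mathcal Eg$. We can write $\psi=wa$, where

$$
I_Y\|a\|^2\le C,\qquad I_Y\langle a,Z_Y^{-1}a\rangle\to1,\qquad\liminf I_Y\langle a,A_ha\rangle\ge(1+3\theta)(1-\theta)>1 .
$$

By Lemma 7(b), $\liminf\lambda_{\rm free}(A_h)>1$. By (F), $\lambda_{\max}(T+A_h)\ge1+2c$ with probability tending to one, for some $c>0$.

Let $\tilde{\mathbb P}$ be the law of the Poisson process of intensity $\rho(1+h)$. Couple it to the original process by adding points where $h>0$ and deleting points where $h<0$. Its matrix (12) is then $T+A_h+T''$, where $T''$ is centered and, by (18),

$$
\mathbb E\|T''\|_{\rm HS}^2\le C\rho^{-1}\delta^{-2}\|h\|_1=O(\delta^2).
$$

Therefore $\tilde{\mathbb P}(\lambda_{\max}(T)\ge1+c)\to1$.

Under $\tilde{\mathbb P}$, the variable

$$
\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\sum_i\log(1+h(x_i))-\rho\int h
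$$

has mean $(1+o(1))\rho\|h\|_2^2/2$ and variance $O(\Theta)$. Chebyshev's inequality and (22) give

$$
\mathbb P(\lambda_{\max}(T)\ge1+c)\ge e^{-((1+3\theta)^2Y^2+o(1))\Theta}.
$$

In both cases, (8) lets us intersect with $\mathcal G$ without changing the bound. Let $a$ be a top eigenvector of $T$ and put $u=wa$. Since $\|u\|_{(y)}\le\|a\|$, Lemma 5(a) yields

$$
Q(u)\le E(\zeta-c')\|u\|_\nu^2 .
$$

Choose boundedly many functions $\chi_j$, supported in cubes of side $\rho/2$, with $\sum_j\chi_j^2=1$ and $|\nabla\chi_j|\le C/\rho$. Then

$$
\sum_jQ(\chi_ju)-Q(u)=\frac12\iint f(x-x')\sum_j(\chi_j(x)-\chi_j(x'))^2\,\overline{u(x)}u(x')\,d\nu\,d\nu=O(\rho^{-2})\|u\|_\nu^2 .
$$

Since $\rho^{-2}\ll E$, some $j$ satisfies $Q(\chi_ju)<E\zeta\|\chi_ju\|_\nu^2$. Translation invariance and a union bound over $j$ finish the proof. ∎

## VII. Conclusions

For scalar Laplacian ERM on Poisson points in $D\ge3$, near a nondegenerate instability at a nonzero wave number, we have determined the exponential rate of the unstable modes as $\rho\to\infty$. The typical disorder enters only through the cactus equation (4). The rare disorder enters only through the restriction constant $\Lambda$.

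Density modulations of relative amplitude $\rho^{-1/3}$ on bounded regions come arbitrarily close to the optimal cost. This cost stays of order $\rho^{1/3}$ up to the transition, because a defect must exceed a finite strength before it detaches an eigenvalue from the band. This is why the cactus threshold survives in exponentially large samples and then fails at a definite value of $(\log V)/\rho^{1/3}$.

The results have logarithmic accuracy. They do not give the prefactor or the crossover at $y=3$. Correlated positions, vector displacements and $D=2$ are not treated.

## Appendix: Proof of Lemma 6

### 1. From $\mathbb R^D$ to the torus

Let $\omega_0$ be a real Schwartz function with $\int\omega_0^2=1$ and frequencies in the unit ball. Put $\omega(x)=\rho^{-D/4}\omega_0(x/\sqrt\rho)$. For a periodic $\psi$, the function $\psi_z=\omega(\cdot-z)\psi$ belongs to $L^2(\mathbb R^D)$. Its frequencies are within $\rho^{-1/2}\ll\delta$ of those of $\psi$. By Parseval's identity,

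$$
\int_{\mathbb T}\|\psi_z\|_{(y)}^2\,dz=(1+o(1))\|\psi\|_{(y)}^2 .
$$

A product $\psi\psi'$ is the integral over $z\in\mathbb T$ of the periodization of $\psi_z\psi'_z$. The same is true after applying $\varepsilon_*$. Since $L/\sqrt\rho\ge\sqrt L$, the period cells other than the one centered at $z$ contribute less than any power of $L$.

By Minkowski's inequality, each product estimate below therefore passes from $\mathbb R^D$ to $\mathbb T$, with its constant multiplied by $1+o(1)$.

### 2. Parts (a) and (b)

Let $\tilde\psi$ be the unitary Fourier transform. Write $\psi$ as an integral over $r$ of extensions from the spheres $|k|=r$. The Stein–Tomas and Cauchy–Schwarz inequalities give

$$
\|\psi\|_4\le C\int\|\tilde\psi\|_{L^2(|k|=r)}\,dr\le C\delta^{-1/2}\|\psi\|_{(y)} . \tag{A1}
$$

The bound on $\|\psi\|_\infty$ is the Cauchy–Schwarz inequality in Fourier space. This proves (a).

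For (b) we use the bilinear restriction theorem of Tao, in its form for general curved surfaces [21]. If $p,q\in\mathbb S$ and $q\ne\pm p$, there are caps about $p$ and $q$ such that

$$
\|\mathcal Eg\,\mathcal Eg'\|_s\le C\|g\|_2\|g'\|_2,\qquad s>\frac{D+2}D,
$$

whenever $g$ and $g'$ are supported in the respective caps. We take $s=7/4$.

A thin neighborhood of a smaller cap is foliated by translates of the cap along its central normal. The translation parameter is comparable to $|k|-p_0$, and a translation in frequency does not change the modulus of an extension. As in (A1), functions with frequencies in these two neighborhoods satisfy

$$
\|\psi\psi'\|_{7/4}\le C\delta^{-1}\|\psi\|_{(y)}\|\psi'\|_{(y)} .
$$

For real $\psi$, the difference $n_\psi-\varepsilon_*(2p_0)\sum_j(\pi_j\psi)^2$ is a bilinear Fourier multiplier applied to $(\psi,\psi)$. Its symbol is

$$
m(p,q)=\varepsilon_*(p+q)-\varepsilon_*(2p_0)\sum_j\pi_j(p)\pi_j(q).
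$$

This symbol is continuous and vanishes when $q=\pm p\in\mathbb S$. Using a fine partition of unity, we approximate it uniformly near $\mathbb S\times\mathbb S$ by a finite sum $\sum c_{il}\varpi_i(p)\varpi_l(q)$, in which only pairs covered by the bilinear estimate occur. This sum defines $n'$.

It remains to bound $n''$. A bounded symbol $m''$ contributes at most $\sup|m''|\,\|\psi^+\|_4^2$ in $L^2$, where $\psi^+$ has Fourier transform $|\tilde\psi|$. By (a), the approximation error near $\mathbb S\times\mathbb S$ contributes at most $\theta/(2\delta)$ if the approximation is fine enough. The part of $\psi^+$ with frequencies at a fixed distance from $\mathbb S$ is bounded in $L^2$, hence in $L^4$. The remaining terms are therefore $O(\delta^{-1/2})$. This proves (b).

### 3. Part (c)

We use the method of the missing mass, with the treatment of antipodal concentration developed for the Stein–Tomas inequality in [22]. By splitting $\psi$ into real and imaginary parts, we may assume that it is real.

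Work on $\mathbb R^D$ with the Hilbert norm $|\!|\!|\psi|\!|\!|^2=I_b\|\psi\|_{(b^2)}^2$. Let $\bar\Lambda$ be the upper limit, as $\rho\to\infty$, of the supremum of $\|n_\psi\|_2$ over real soft $\psi$ with $|\!|\!|\psi|\!|\!|=1$. Take a sequence realizing $\bar\Lambda$. By (a) it is bounded in $L^4\cap L^\infty$, and $\bar\Lambda<\infty$. We must show that $\bar\Lambda\le\Lambda$.

For $g\in L^2(\mathbb S)$, define $\psi^g$ by

$$
\widetilde{\psi^g}(k)=\frac{\chi(k)\,g(p_0k/|k|)}{I_b\,(\varepsilon_*(k)+b^2E)} . \tag{A2}
$$

Then $|\!|\!|\psi^g|\!|\!|\to\|g\|$. The function $\psi^g$ is a superposition of dilates of $\mathcal Eg$, with weights converging to a unit mass at the identity. So $\psi^g\to\mathcal Eg$ in $L^4$ and locally uniformly.

*First case: $\|\psi\|_\infty$ does not tend to zero.* Pass to a subsequence and translate, so that $|\psi(0)|\ge c$. For $k\in\mathbb S$ put

$$
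g_\rho(k)=\int(\chi\tilde\psi)(rk/p_0)\,(r/p_0)^{D-1}dr .
$$

These functions are bounded in $L^2(\mathbb S)$, so we may assume that they converge weakly to some $g$. We have

$$
\int|r-p_0|\,\|\tilde\psi\|_{L^2(|k|=r)}\,dr=O(\delta^{1/2}),
$$

so $\psi-\mathcal Eg_\rho\to0$ locally uniformly. Hence $\psi\to\mathcal Eg$ pointwise, and $g\neq0$.

The $|\!|\!|\cdot|\!|\!|$-inner product of $\psi^g$ and $\psi$ is $\langle g,g_\rho\rangle$. So $\psi'=\psi-\psi^g$ satisfies $|\!|\!|\psi'|\!|\!|^2\to1-\|g\|^2$. Also, $\psi'$ is real, is bounded in $L^4\cap L^\infty$, and tends to zero pointwise. Therefore $\psi^g\psi'\to0$ in $L^2$, and $\psi'^2\to0$ weakly in $L^2$. It follows that

$$
\|n_\psi\|_2^2=\|n_{\mathcal Eg}\|_2^2+\|n_{\psi'}\|_2^2+o(1),
$$

and hence

$$
\bar\Lambda^2\le\Lambda^2\|g\|^4+\bar\Lambda^2(1-\|g\|^2)^2 .
$$

Since $0<\|g\|\le1$, this gives $\bar\Lambda\le\Lambda$.

*Second case: $\|\psi\|_\infty\to0$.* In the present normalization, the term $n'$ of (b) is bounded in $L^{7/4}$ and tends to zero in $L^\infty$. So it tends to zero in $L^2$. As $\theta$ is arbitrary,

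$$
\bar\Lambda\le\varepsilon_*(2p_0)\limsup\Big\|\sum_j(\pi_j\psi)^2\Big\|_2 .
$$

Let $s_\vartheta$ be the supremum of $\|\mathcal Eg\|_4^2$ over unit vectors $g$ whose support has angular diameter at most $\vartheta$. The argument of (A1), with this constant, gives

$$
\|\pi_j\psi\|_4^2\le(s_\vartheta+o(1))\,|\!|\!|\pi_j\psi|\!|\!|^2 .
$$

Antipodal terms of the sum are complex conjugates with disjoint frequency supports. So each antipodal pair has norm $\sqrt2\,\|\pi_j\psi\|_4^2$. Since $\sum_j|\!|\!|\pi_j\psi|\!|\!|^2=1$, we obtain

$$
\bar\Lambda\le\varepsilon_*(2p_0)\,s_\vartheta/\sqrt2 .
$$

Conversely, for such a $g$, the function $u=\sqrt2\operatorname{Re}\mathcal Eg$ is the extension of a unit vector. We have $u^2=|\mathcal Eg|^2+\operatorname{Re}\big((\mathcal Eg)^2\big)$. The two terms have disjoint frequency supports, and on the second $|k|=2p_0+O(\vartheta)$. Therefore

$$
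\Lambda\ge(\varepsilon_*(2p_0)-C\vartheta)\,s_\vartheta/\sqrt2 .
$$

The numbers $s_\vartheta$ are bounded, so letting $\vartheta\to0$ gives $\bar\Lambda\le\Lambda$. ∎
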